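# Root-*n* mean estimation with data missing at random when the response and the missingness depend on different features of a functional covariable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar response is missing at random given a functional covariable. We suppose that the regression depends on one feature $U$ of the covariable and the propensity score on another feature $V$. The conditional second moment of the response is bounded and the propensity score is bounded away from zero, but neither function has to be continuous. For jointly Gaussian features with a known law, we prove that the mean response can be estimated uniformly at the root-$n$ rate if and only if the conditional expectation operator between $V$ and $U$ is compact with singular values $O(k^{-1/4})$. This condition is sufficient for every known law, Gaussian or not. If $U$ is a fractional Brownian motion of index $H>1/2$ and $V$ is $U$ plus an independent Brownian motion, the condition is exactly $H>3/4$, and Lipschitz assumptions do not restore the root-$n$ rate when $H<3/4$. If the Gaussian dependence is unknown and is only bounded coordinate by coordinate, the critical exponent moves from $1/4$ to $1/2$.

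**Keywords:** canonical correlations; functional covariable; minimax rate; missing at random; root-$n$ consistency

## 1. Introduction

Let $\mathbf X$ be a curve recorded on every subject, and let $Y$ be a response recorded only when a binary variable $A$ equals one. The target is $\mu=\mathbb E[Y]$. Under the missing at random (MAR) assumption, $\mu$ can be recovered through the regression $r$ of $Y$ on $\mathbf X$, or through the propensity score $\pi$, which is the regression of $A$ on $\mathbf X$.

Ferraty, Sued and Vieu [1] extended the kernel method of Cheng [2] to this setting, with $r$ and $\pi$ Lipschitz for one common semi-metric. They argued that averaging removes the effect of the dimension. Kurisu, Otsu and Xu [3] obtained asymptotic normality for a related weighted estimate. The root-$n$ theorem of [1] needs both $\sqrt n\,h^b=O(1)$ and $\sqrt n\,\phi(h)\to\infty$, where $h$ is the bandwidth, $b$ a Lipschitz order and $\phi$ the small ball probability. This excludes every infinite-dimensional Gaussian process measured in a norm, since then $\phi(h)=o(h^q)$ for all $q$.

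Nothing forces $r$ and $\pi$ to share a semi-metric. A response may depend on a signal while the decision to measure it depends on a noisy reading of that signal. We therefore ask the following question. *If $r$ sees only a feature $U$ of the curve and $\pi$ only a feature $V$, both infinite-dimensional, how dependent may $U$ and $V$ be before the root-$n$ rate is lost?*

Let $s_1\ge s_2\ge\cdots$ be the singular values of the operator $f(V)\mapsto\mathbb E[f(V)\mid U]$. We assume only boundedness and positivity (Section 2.1).

- When the law of $\mathbf X$ is known, $s_k=O(k^{-1/4})$ gives the root-$n$ rate (Theorem 1).
- For Gaussian features this condition is also necessary (Theorem 2).
- Lipschitz assumptions do not lower the exponent $1/4$, provided the Gaussian correlations are carried by linear functionals of polynomially growing norm (Theorem 3).
- When the Gaussian dependence is unknown and bounded by a sequence $\beta_j$, the condition $\sum\beta_j^2<\infty$ is sufficient and $\beta_j=O(j^{-1/2})$ is necessary (Theorem 4).

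Restrictions of this kind on $r$ and $\pi$ have been studied for their effect on efficiency [4,5] and on orthogonal moment conditions [6]. Without restrictions, uniformly consistent estimation is impossible [7]. The usual routes to the root-$n$ rate use smoothness of $r$ and $\pi$ [8,9], or smoothness of conditional expectations of one given the other together with accurate preliminary estimates [10]. Kernel balancing [11,12] requires the regression to lie in a reproducing kernel Hilbert space. Applied here with a trace-class kernel, it needs $\sum s_k^2<\infty$. Theorem 1 goes past this condition, and covers Gaussian pairs whose law is singular with respect to the product of its marginals.

Our first estimate is a second-order $U$-statistic in the manner of [8], and our second adapts the balancing argument of [11]. Lower bounds by mixtures, and the role of the exponent $1/4$ for quadratic functionals, go back to [13,9]. The criterion in terms of $s_k$, its necessity, and the gap between known and unknown laws appear to be new.

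Section 2 defines the model and the estimates. Section 3 gives the results and the main steps of their proofs. Section 4 treats an example and Section 5 contains comments. Three lemmas are proved in the appendix.

## 2. MAR modelling with two features and estimates

### 2.1. The model

Let $U=\Pi_1\mathbf X$ and $V=\Pi_2\mathbf X$, where $\Pi_1,\Pi_2$ are bounded linear maps between separable Banach spaces. They define two semi-metrics $d_l(\chi,\chi')=\|\Pi_l(\chi-\chi')\|$. We observe $n$ independent copies $O_i$ of $O=(\mathbf X,A,AY)$.

Fix $\kappa\in(0,1/4]$. For a given law of $\mathbf X$, the model $\mathcal M$ consists of all laws of $(\mathbf X,Y,A)$ such that:

**H0** $Y$ and $A$ are independent given $\mathbf X$.

**H1** $\mathbb E[Y\mid\mathbf X]=r(U)$ for some measurable $r$, and $\mathbb E[Y^2\mid\mathbf X]\le1$.

**H2** $\mathbb P(A=1\mid\mathbf X)=\pi(V)\ge\kappa$ for some measurable $\pi$.

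The minimax risk is
$$R_n=\inf_{\hat\mu}\sup_{\mathcal M}\mathbb E|\hat\mu-\mu|,$$
where the estimates may use the law of $\mathbf X$. We write $R_n^{\rm Lip}$ for the minimax risk in the submodel where $|r(u)-r(u')|\le\min(1,\|u-u'\|)$ and $\pi$ satisfies the same inequality. In that submodel $r$ and $\pi$ are Lipschitz of every order $b\le1$ in the sense of [1], for $d_1$ and $d_2$ respectively.

### 2.2. An estimate based on the projected propensity score

Define $T:L^2(V)\to L^2(U)$ by $(Tf)(U)=\mathbb E[f(V)\mid U]$, and put $p=T\pi\in[\kappa,1]$. Since $\mathbb E[AY\mid U]=p(U)r(U)$, we have $\mu=\mathbb E[AY/p(U)]$.

Suppose that $T$ is compact. Write $Tf_k=s_ke_k$ for its singular value decomposition, with $1=s_1\ge s_2\ge\cdots$ and with $s_k=0$ beyond the rank. Set
$$Q_K(u,v)=\sum_{k\le K}s_ke_k(u)f_k(v),\qquad \sigma(K)=\sum_{k\le K}s_k^2 .$$

Split the sample into halves $I,I'$ of size $m\ge2$, dropping one observation if $n$ is odd. Let $\tilde p(u)$ be the point of $[\kappa,1]$ nearest to $m^{-1}\sum_{j\in I'}A_jQ_m(u,V_j)$. For $i\in I$, consider the undersmoothed leave-one-out estimate
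$$\hat p_{-i}(u)=\frac1{m-1}\sum_{j\in I,\,j\ne i}A_jQ_{m^2}(u,V_j).$$
Linearizing $1/\hat p_{-i}$ around $\tilde p$ in the Horvitz–Thompson formula gives
$$\hat\mu_I=\frac1m\sum_{i\in I}\frac{A_iY_i}{\tilde p(U_i)}\left\{2-\frac{\hat p_{-i}(U_i)}{\tilde p(U_i)}\right\},\qquad \hat\mu_{\rm Proj}=\frac{\hat\mu_I+\hat\mu_{I'}}2, \tag{1}$$
where $\hat\mu_{I'}$ is obtained by exchanging the halves. The weights $Q_K$ compare the feature $U$ of one subject with the feature $V$ of another.

### 2.3. An alternative based on balancing weights

The second estimate does not use the law of $\mathbf X$. Suppose that $V$ takes values in a Hilbert space $\mathcal H$, and fix $L>0$. Let $\mathcal G$ be the set of functions $g$ on $\mathcal H$ such that
$$\Big(\sum_ic_ig(v_i)\Big)^2\le\sum_{i,l}c_ic_l\exp\big(L^2\langle v_i-v_0,v_l-v_0\rangle\big) \tag{2}$$
for all finite families $(c_i,v_i)$ and all $v_0\in\mathcal H$. Taking one or two points shows that $\mathcal G$ is bounded by one and equicontinuous. Hence
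$$D(w)=\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n(A_iw_i-1)g(V_i)\Big|$$
is jointly continuous in $w$ and the $V_i$. It has a minimizer $\hat w$ over $[0,1/\kappa]^n$ which is a measurable function of $(V_i,A_i)_{i\le n}$. We put
$$\hat\mu_{\rm Bal}=\frac1n\sum_{i=1}^n\hat w_iA_iY_i .$$

### 2.4. Assumptions and notation

The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_2$ is the $L^2$ norm. Gaussian variables are centred.

When $(U,V)$ is Gaussian, let $\mathcal E_U,\mathcal E_V$ be the closed subspaces of $L^2$ spanned by the continuous linear functionals of $U$ and of $V$. Let $\Theta:\mathcal E_V\to\mathcal E_U$ be the orthogonal projection. If $\Theta$ is compact, its singular values $\rho_1\ge\rho_2\ge\cdots$ are the *canonical correlations*. Its singular vectors form independent pairs $(U^{(j)},V^{(j)})$ of standard normal variables with correlation $\rho_j$.

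We use the following consequence of Mehler's formula [14, Chapter 4]. The operator $T$ is compact if and only if $\Theta$ is compact and $\rho_1<1$. In that case the non-zero $s_k$ are the non-zero products
$$\rho^\nu=\prod_j\rho_j^{\nu_j}, \tag{3}$$
with one product for each finitely supported sequence $\nu$ of non-negative integers. In particular $\sum_ks_k^q=\prod_j(1-\rho_j^q)^{-1}$ for $q>0$.

Two further assumptions are used, one at a time.

**H3** $(U,V)$ is Gaussian, and there are $a\in[0,1/4)$, $b\ge0$ and $C$ with the following property. For every integer $D\ge1$ there are $D$ independent pairs $(\ell_j(U),\ell'_j(V))$ of standard normal variables, with correlations at least $D^{-a}/C$, where $\ell_j,\ell'_j$ are linear functionals of norm at most $CD^b$.

**H4** $V$ is Gaussian in a separable Hilbert space $\mathcal H$, and $U=\Lambda V+W$. Here $W$ is Gaussian and independent of $V$, and $\Lambda$ is a linear map of norm at most $L$ from $\mathcal H$ to the Cameron–Martin space of $W$.

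Finally we define a class of unknown laws, identifying each curve with its sequence of coefficients. Let $\beta_1\ge\beta_2\ge\cdots>0$. Let $V$ and $W$ be independent sequences of independent standard normal variables, and let $\mathbf X=(U,V)$ with $U=\Lambda V+W$. The matrix $\Lambda$ is unknown, subject to
$$\|\Lambda v\|_{\ell^2}^2\le\sum_j\beta_j^2v_j^2\quad\text{for all finitely supported }v. \tag{4}$$
We write $R_n(\beta)$ for the minimax risk over all such $\Lambda$ and all laws satisfying H0–H2.

## 3. Root-*n* consistency

**Theorem 1.** *Let the law of $\mathbf X$ be known and let $T$ be compact.*

*(a) With $C$ depending only on $\kappa$,*
$$\sup_{\mathcal M}\mathbb E|\hat\mu_{\rm Proj}-\mu|\le C\left\{\frac1{\sqrt n}+\frac{\sigma(n)}n+\frac{\sqrt{\sigma(n^2)}}n\right\}.$$
*The right-hand side is $O(n^{-1/2})$ if $s_k=O(k^{-1/4})$.*

*(b) If $s_k=o(k^{-1/4})$, then under every law in $\mathcal M$, $\sqrt n(\hat\mu_{\rm Proj}-\mu)$ converges in distribution to $\mathcal N(0,\mathbb E\Psi^2)$, where*
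$$\Psi(O)=A\left\{\frac Y{p(U)}-\mathbb E\Big[\frac{r(U)}{p(U)}\,\Big|\,V\Big]\right\}.$$

**Theorem 2.** *Let $(U,V)$ be Gaussian and let the law of $\mathbf X$ be known.*

*(a) If $T$ is not compact, then $\inf_nR_n>0$.*

*(b) If $T$ is compact, then*
$$R_n=O(n^{-1/2})\iff s_k=O(k^{-1/4}).$$
*In particular $\sum\rho_j^4<\infty$ is sufficient, whereas $\rho_j\asymp j^{-1/4}$ is not.*

*(c) If $T$ is compact and $\rho_j=j^{-a+o(1)}$ with $a>0$, then $R_n=n^{-\min(2a,1/2)+o(1)}$.*

**Theorem 3.** *Under H3 there are $c,\varepsilon>0$ such that $R_n^{\rm Lip}\ge cn^{-1/2+\varepsilon}$ for all $n$.*

**Theorem 4.** *(a) Under H0–H2 and H4, $\mathbb E|\hat\mu_{\rm Bal}-\mu|\le Cn^{-1/2}$, where $C$ depends only on $\kappa$, $L$ and the law of $V$.*

*(b) If $\sum\beta_j^2<\infty$, then $R_n(\beta)=O(n^{-1/2})$. Conversely, $R_n(\beta)=O(n^{-1/2})$ implies $\beta_j=O(j^{-1/2})$.*

Under (4) one has $\rho_j\le\beta_j$ and $\rho_1<1$ as soon as $\beta_j\to0$. So, for $\beta_j=j^{-a}$ with $1/4<a<1/2$, every law in the class allows the root-$n$ rate when it is known, but no estimate has this rate over the whole class.

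### Proof of Theorem 1

The proof rests on the following expansion.

**Lemma 5.** *We have $\mathbb E\Psi=0$, $\|\Psi\|_2\le2/\kappa$, and, with $C$ depending only on $\kappa$,*
$$\mathbb E\Big|\hat\mu_I-\mu-\frac1m\sum_{i\in I}\Psi(O_i)\Big|\le C\,\frac{\sigma(m)+\sqrt{\sigma(m^2)}}m .$$

Apply the lemma to both halves. If $s_k=O(k^{-1/4})$ then $\sigma(K)=O(\sqrt K)$, and the same implication holds with $o$ in place of $O$. This gives (a), and the central limit theorem gives (b). ∎

### Proof of Theorem 2

The lower bounds for a known law come from one lemma, in which Gaussianity plays no role.

**Lemma 6.** *Let $K\ge n^2$. Let $(\varphi_k)_{k\le K}$ and $(\psi_k)_{k\le K}$ be orthonormal in $L^2(U)$ and $L^2(V)$, with $\gamma_k=\mathbb E[\varphi_k(U)\psi_k(V)]\ge\gamma>0$. Put*
$$\Gamma_1=\frac1K\sum_k\varphi_k^2(U),\quad\Gamma_2=\frac1K\sum_k\psi_k^2(V),\quad\Gamma_3=\frac1K\sum_k\frac{\varphi_k(U)\psi_k(V)}{\gamma_k},$$
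*and $\eta=\sum_{l=1}^3\|\Gamma_l-1\|_2$. The following bounds hold with an absolute constant $c$.*

*(a) $R_n\ge c\min\{\gamma,1/(\eta\sqrt n)\}$.*

*(b) Let $\lambda\ge1$ and let $\xi$ be standard Gaussian in $\mathbb R^K$. If each of $K^{-1/2}\sum\xi_k\varphi_k$ and $K^{-1/2}\sum\xi_k\psi_k$ is $\lambda$-Lipschitz with probability at least $7/8$, then $R_n^{\rm Lip}\ge c\min\{\gamma/\lambda^2,1/(\eta\sqrt n)\}$.*

(i) *Products of canonical variables.* Consider independent standard Gaussian pairs $(U^{(j)},V^{(j)})\in\mathcal E_U\times\mathcal E_V$ with correlations $\rho_j>0$. For a finite set $S$ of indices, put
$$\varphi_S=\prod_{j\in S}U^{(j)},\qquad\psi_S=\prod_{j\in S}V^{(j)},\qquad\rho_S=\prod_{j\in S}\rho_j .$$
These systems are orthonormal, and $\mathbb E[\varphi_S\psi_S]=\rho_S$.

Let $\mathcal S$ be a family of $K$ such sets, and let $S,S'$ be independent and uniform on $\mathcal S$. Since $\mathbb E[(U^{(j)}V^{(j)})^2]=1+2\rho_j^2$,
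$$\mathbb E\Gamma_1^2=\mathbb E\Gamma_2^2=\mathbb E\,3^{|S\cap S'|},\qquad\mathbb E\Gamma_3^2=\mathbb E\prod_{j\in S\cap S'}(2+\rho_j^{-2}).$$
Each is at most $\mathbb E\prod_{j\in S\cap S'}(1+2\rho_j^{-2})$, and each $\Gamma_l$ has mean one. Expanding the product gives
$$\eta^2\le9\sum_{B\ne\emptyset}\mathbb P(B\subset S)^2\prod_{j\in B}2\rho_j^{-2}. \tag{5}$$
For the singletons $\{1\},\dots,\{K\}$ with $K=n^2$, this yields $\eta^2\le18/(K\min_{j\le K}\rho_j^2)$. By Lemma 6,
$$R_n\ge c\min_{j\le n^2}\rho_j . \tag{6}$$

(ii) *Proof of (a).* Suppose that $\Theta$ is not compact. For some $\rho>0$, the spectral subspace of $\Theta^*\Theta$ associated with $[\rho^2,1]$ is infinite-dimensional. In this subspace choose inductively unit vectors $V^{(j)}$ orthogonal to $V^{(l)}$ and $\Theta^*\Theta V^{(l)}$ for all $l<j$. Put $U^{(j)}=\Theta V^{(j)}/\|\Theta V^{(j)}\|_2$. These pairs are independent with correlations at least $\rho$, so (6) applies.

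In the remaining case $\rho_1=1$, and $U^{(1)}=V^{(1)}$ almost surely. Take for $\varphi_k=\psi_k$ independent symmetric signs that are functions of this variable. Then $\gamma=1$ and $\eta=0$ in Lemma 6.

(iii) *Proof of (b).* Sufficiency is Theorem 1. For necessity, suppose that $R_n=O(n^{-1/2})$. Then (6) gives $\rho_j=O(j^{-1/4})$, so $\sum\rho_j^6<\infty$. Discard the indices with $\rho_j=0$ and define
$$N(x)=\#\{\nu:\rho^{-4\nu}\le x\},\qquad N_J(x)=\#\{S\subset\{J+1,J+2,\dots\}\text{ finite}:\rho_S^{-4}\le x\}.$$
By (3), $k\le N(s_k^{-4})$ whenever $s_k>0$. It is therefore enough to show that $N(x)/x$ is bounded. Assume that it is not.

Then $N_J(x)/x$ is unbounded for every $J$. Indeed, each $\nu$ can be written as $\nu=\alpha+\mathbf 1_S$, where $S=\{j>J:\nu_j\text{ odd}\}$ and $\alpha_j$ is even for $j>J$. A bound $N_J(x)\le Mx$ for all $x>0$ would give
$$N(x)\le\sum_\alpha N_J(x\rho^{4\alpha})\le Mx\prod_{j\le J}(1-\rho_j^4)^{-1}\prod_{j>J}(1-\rho_j^8)^{-1},$$
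and both products are finite.

Fix $J$. The function $N_J$ is a right-continuous step function vanishing on $(0,1)$, so $N_J(y)/y$ attains its maximum on every interval $(0,x_0]$. Hence there are points $x\ge1$ for which $M=N_J(x)/x$ is arbitrarily large and
$$N_J(y)\le My\quad\text{for all }y\le x .$$
Let $\mathcal S$ be the family counted by $N_J(x)$, so that $K=Mx$. The injection $S\mapsto S\setminus B$ shows that
$$\mathbb P(B\subset S)\le N_J(x\rho_B^4)/N_J(x)\le\rho_B^4 .$$
By (5),
$$\eta^2\le\eta_J^2:=9\Big\{\prod_{j>J}(1+2\rho_j^6)-1\Big\}.$$
Apply Lemma 6 with $\gamma=x^{-1/4}$ and $n=\lfloor\sqrt K\rfloor\ge\sqrt K/2$. We obtain
$$\sqrt n\,R_n\ge c\min\{M^{1/4}/\sqrt2,\ 1/\eta_J\}.$$
Since $\eta_J\to0$, choosing first $J$ and then $M$ large contradicts $R_n=O(n^{-1/2})$.

If $\sum\rho_j^4<\infty$, then $\sum s_k^4<\infty$, and so $s_k=o(k^{-1/4})$. If $\rho_j\asymp j^{-1/4}$, the products of two factors already give $N(x)\ge cx\log x$ for large $x$, which rules out $s_k=O(k^{-1/4})$.

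(iv) *Proof of (c).* For $0<a'<\min(a,1/4)$ we have $\sum\rho_j^{1/a'}<\infty$, hence $s_k=O(k^{-a'})$. Theorem 1 then gives $R_n=O(n^{-2a'})$. In the other direction, combine (6) with $R_n\ge cn^{-1/2}$. The latter is the usual two-point bound, with $\pi=1/2$, $Y=\pm1$ and $r$ constant. ∎

### Proof of Theorem 3

Fix an integer $q$ with $q(1/4-a)\ge2b+4$, and let $d=\lceil n^{2/q}\rceil$. Constants may depend on $q$. Take $D=qd$ pairs from H3 and arrange them in $q$ blocks of size $d$.

Let $\zeta(x)=\sin(x)/\sqrt{e^{-1}\sinh1}$. This function is bounded by $2$ and is $2$-Lipschitz. The variables $\zeta(\ell_j(U))$ and $\zeta(\ell'_j(V))$ have mean zero and variance one. If the original pair has correlation $\rho$, their correlation is $\sinh\rho/\sinh1\ge cd^{-a}$.

Let the $\varphi_k$ be the $K=d^q\ge n^2$ products of factors $\zeta(\ell_j(U))$, one from each block, and define the $\psi_k$ likewise. We may take $\gamma=cd^{-aq}$. Each $\Gamma_l$ is a product of $q$ independent block averages, each of mean one and variance at most $Cd^{2a-1}$. Thus $\eta\le Cd^{a-1/2}$.

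The function $K^{-1/2}\sum\xi_k\varphi_k$ is a multilinear polynomial in the $D$ variables $\zeta(\ell_j(u))\in[-2,2]$. At each of the $2^D$ vertices of $[-2,2]^D$, this polynomial has law $\mathcal N(0,4^q)$. By a union bound, with probability at least $7/8$ it is bounded by $C\sqrt d$ at all vertices. Being affine in each variable, it is then bounded by $C\sqrt d$ on the whole cube, and so are its partial derivatives. The same holds for the $\psi_k$.

Lemma 6(b) therefore applies with $\lambda=Cd^{b+3/2}$. Since $n\asymp d^{q/2}$,
$$\sqrt n\,R_n^{\rm Lip}\ge c\min\{d^{q/4-aq-2b-3},\,d^{1/2-a}\}\ge cd^{1/4}\ge cn^{1/(2q)}.\qquad∎$$

### Proof of Theorem 4

(i) *Proof of (a).* Take a version of $r$ bounded by one and put $g(v)=\mathbb E\,r(\Lambda v+W)$. By H0–H2, $\mathbb E[Y\mid V,A]=g(V)$.

The Cameron–Martin formula gives $g(v_0+v)=\mathbb E[r(\Lambda v_0+W)\Phi_v]$, where the densities $\Phi_v$ satisfy $\mathbb E[\Phi_v\Phi_{v'}]=\exp\langle\Lambda v,\Lambda v'\rangle$. The kernel $L^2\langle v,v'\rangle-\langle\Lambda v,\Lambda v'\rangle$ is positive semi-definite. By Schur's product theorem, so is $e^{L^2\langle v,v'\rangle}-e^{\langle\Lambda v,\Lambda v'\rangle}$. The Cauchy–Schwarz inequality now shows that $g\in\mathcal G$.

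With $w_i^*=1/\pi(V_i)$ we have $D(\hat w)\le D(w^*)$, so
$$|\hat\mu_{\rm Bal}-\mu|\le\Big|\frac1n\sum_i\hat w_iA_i\{Y_i-g(V_i)\}\Big|+D(w^*)+\Big|\frac1n\sum_ig(V_i)-\mu\Big| .$$
Conditioning on $(V_i,A_i)_{i\le n}$ bounds the mean of the first term by $1/(\kappa\sqrt n)$. The mean of the third is at most $1/\sqrt n$.

To bound the second, choose $J$ such that $\mathbb E\exp(L^2\|V^\perp\|^2)<\infty$, where $V^\perp$ is $V$ without its first $J$ principal components. This is possible because the covariance eigenvalues are summable. For $z\in\mathbb Z^J$, let $C_z$ be the set of vectors whose first $J$ principal coordinates lie in $z+[0,1)^J$. Let $v_z$ have these coordinates equal to $z$ and all others zero.

Apply (2) to the observations in each $C_z$, with $v_0=v_z$ and $c_i=A_iw_i^*-1$. Given the $V_i$, the $c_i$ are independent and centred, with variance at most $1/\kappa$. Therefore
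$$\mathbb ED(w^*)\le\frac1{\sqrt{\kappa n}}\sum_z\Big(\mathbb E\big[\mathbf 1_{C_z}(V)e^{L^2\|V-v_z\|^2}\big]\Big)^{1/2}\le\frac C{\sqrt n}\sum_z\mathbb P(V\in C_z)^{1/2}.$$
The last series converges because $V$ has Gaussian tails.

(ii) *Proof of (b).* If $\sum\beta_j^2<\infty$, apply (a) with the norm $\|v\|^2=\sum\beta_j^2v_j^2$ and $L=1$.

For the converse, suppose that $K\beta_K^2\to\infty$ along a sequence of integers $K$. Fix $t\ge1$ and put
$$n=\big\lceil\max(4t^2/\beta_K^2,\sqrt K)\big\rceil,\qquad\varrho=t/\sqrt n,\qquad\delta=\tfrac14e^{-1-\varrho^2/2}\sinh\varrho .$$
Then $n\to\infty$, $K/n\to\infty$ and $2\varrho\le\beta_K$.

Draw $\theta\sim\mathcal N(0,I_K/K)$ and, independently, $J$ uniform on $\{1,\dots,N\}$. Superscripts now denote coordinates. Let $Z=\sum_{j\le K}\theta_jV^{(j)}$, $\pi=\frac12+\frac14\sin Z$ and $Y=\pm1$. We compare two mixtures.

- Under the first, $\Lambda=0$ and $r=0$. Thus $\mu=0$.
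- Under the second, $\Lambda V$ has $J$th coordinate $\varrho Z$ and all other coordinates zero, and $r=\frac12\sin U^{(J)}-\delta$. Thus $\mu=-\delta$.

Condition (4) holds under the second mixture when $|\theta|\le2$, an event whose probability tends to one.

**Lemma 7.** *If $N$ grows fast enough with $K$, the total variation distance between the laws of the sample under the two mixtures tends to zero.*

For any estimate, the probability of $\{\hat\mu\le-\delta/2\}$ under the first mixture and that of its complement under the second therefore add up to at least $1-o(1)$. It follows that $R_n(\beta)\ge(1-o(1))\delta/4\ge ct/\sqrt n$ for large $K$, with $c$ absolute. Since $t$ is arbitrary, $\sqrt nR_n(\beta)$ is unbounded. ∎

## 4. An example: a signal and its noisy reading

Let $U$ be a fractional Brownian motion on $[0,1]$ with Hurst index $H\in(1/2,1)$, and let $W$ be an independent Brownian motion. Put $V=U+W$ and $\mathbf X=(U,V)$, with $L^2[0,1]$ norms. The response depends on the signal $U$, and the missingness on the reading $V$.

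**Corollary 8.** *(a) If $H>3/4$, then $R_n=O(n^{-1/2})$ and $\hat\mu_{\rm Proj}$ is asymptotically normal.*

*(b) If $H\le3/4$, then $R_n=n^{-(2H-1)+o(1)}$ and $\sqrt nR_n$ is unbounded.*

*(c) If $H<3/4$, then $R_n^{\rm Lip}\ge cn^{-1/2+\varepsilon}$ for some $c,\varepsilon>0$.*

*Proof.* We use two spectral estimates from [15, Theorems 2.1 and 2.3]. The covariance operator of $U$ has eigenvalues of order $j^{-2H-1}$. The operator with kernel $H(2H-1)|s-t|^{2H-2}$, which gives the covariances of the integrals $\int f\,dU$, has eigenvalues $\omega_j\asymp j^{1-2H}$.

Let $(\phi_j)$ be an orthonormal eigenbasis of the second operator. After normalization, the pairs $(\int\phi_j\,dU,\int\phi_j\,dV)$ are the canonical pairs, and
$$\rho_j=\sqrt{\omega_j/(1+\omega_j)}\asymp j^{-(H-1/2)} .$$
Theorems 1 and 2 give (a) and (b).

For (c), intersect the span of the first $2D$ covariance eigenfunctions of $U$ with the orthogonal complement of the first $D$ covariance eigenfunctions of $W$. This space has dimension at least $D$, and its elements $f$ satisfy
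$$\operatorname{Var}\langle U,f\rangle\ge cD^{-2H-1}\|f\|^2,\qquad\operatorname{Var}\langle W,f\rangle\le CD^{-2}\|f\|^2 .$$
Choose in it $D$ functions $f_j$ that are orthogonal for both quadratic forms. After normalization, the pairs $(\langle U,f_j\rangle,\langle V,f_j\rangle)$ satisfy H3 with $a=H-1/2$ and $b=H+1/2$. Theorem 3 applies. ∎

By Cheridito's theorem [16], $H>3/4$ is also the range in which the law of $V$ is equivalent to Wiener measure. On the other hand, $\sum\rho_j^2=\infty$ for every $H<1$. So the law of $(U,V)$ is always singular with respect to the product of its marginals, and part (a) lies outside the square-summable case.

Knowledge of the law costs nothing in this example. The index $H$, and any scale factors in $U$ and $W$, are almost surely determined by the quadratic variations of one fully observed curve [17].

## 5. Discussion

### 5.1. Comments on the hypotheses

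The upper bounds involve no small ball probability and no continuity of $r$ or $\pi$. They do require the features $U$ and $V$ to be specified in advance.

A single semi-metric, as in [1], corresponds to $U=V$. Assumption H3 then holds with $a=0$ for any Gaussian curve in a Hilbert space whose covariance eigenvalues are bounded below by a power of their index. For such curves, Brownian motion among them, no estimate is uniformly root-$n$ consistent over the Lipschitz model.

Assumption H4 covers the filtering model $dU(t)=V(t)\,dt+dW(t)$ with $W$ a Brownian motion. There $L=1$, whatever the Gaussian law of $V$ in $L^2[0,1]$.

### 5.2. On possible extensions

The results apply separately to each arm of an observational study, and so to average treatment effects, when H0–H2 hold for each potential response.

Several points remain open. Theorem 4 leaves undecided the sequences with $\beta_j=O(j^{-1/2})$ and $\sum\beta_j^2=\infty$. Theorem 3 does not identify the rate of $R_n^{\rm Lip}$. We do not claim that the variance in Theorem 1(b) is minimal. Finally, the estimate (1) uses about $n^2/4$ singular functions, and we have not studied its numerical behaviour.

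## Appendix: Proofs of technical lemmas

### A.1. Proof of Lemma 5

We have $\mathbb E\Psi=\mu-\langle\pi,T^*(r/p)\rangle=\mu-\langle p,r/p\rangle=0$. The bound on $\|\Psi\|_2$ follows from H1 and $p\ge\kappa$.

(i) *The preliminary estimate.* Before truncation to $[\kappa,1]$, the coefficient of the preliminary estimate on $e_k$, for $k\le m$, is $s_km^{-1}\sum_{j\in I'}A_jf_k(V_j)$. It is unbiased for $\langle p,e_k\rangle$ and has variance at most $s_k^2/m$. The omitted part of $p$ has norm at most $s_{m+1}$. Truncation can only reduce the error, so
$$\mathbb E\|\tilde p-p\|_2^2\le\sigma(m)/m+s_{m+1}^2\le2\sigma(m)/m. \tag{A1}$$

(ii) *The $U$-statistic.* Condition on the half $I'$. Put $K=m^2$, let $T_K$ be $T$ truncated to its first $K$ terms, and let $p_K=T_K\pi$. Then
$$\|T-T_K\|=s_{K+1}\le\sqrt{\sigma(K)}/m .$$
The estimate $\hat\mu_I$ is the average, over ordered pairs $i\ne j$ in $I$, of
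$$h(O_i,O_j)=\frac{2A_iY_i}{\tilde p(U_i)}-\frac{A_iY_iA_jQ_K(U_i,V_j)}{\tilde p^2(U_i)} .$$
Its two conditional means are
$$h_1(O)=AY\Big(\frac2{\tilde p}-\frac{p_K}{\tilde p^2}\Big)(U),\qquad h_2(O)=\text{const}-A\,T_K^*\Big(\frac{rp}{\tilde p^2}\Big)(V).$$
We bound the three parts of the Hoeffding decomposition.

The constant part is
$$\mathbb Eh=\mu-\mathbb E\big[r(1-p/\tilde p)^2\big]+\mathbb E\big[rp(p-p_K)/\tilde p^2\big],$$
so that $|\mathbb Eh-\mu|\le C(\|\tilde p-p\|_2^2+s_{K+1})$.

For the linear part, both $|2/\tilde p-p/\tilde p^2-1/p|$ and $|p/\tilde p^2-1/p|$ are at most $C|\tilde p-p|$. Hence the standard deviation of $h_1+h_2-\Psi$ is at most $C(\|\tilde p-p\|_2+s_{K+1})$. Replacing the linear part by $m^{-1}\sum_{i\in I}\Psi(O_i)$ changes it, in $L^2$, by at most this quantity divided by $\sqrt m$.

For the degenerate part, $U_i$ and $V_j$ are independent when $i\ne j$, so $\mathbb EQ_K^2(U_i,V_j)=\sigma(K)$. Thus $\mathbb Eh^2\le C\sigma(K)$. The degenerate part has second moment at most $2\mathbb Eh^2/\{m(m-1)\}\le C\sigma(K)/m^2$.

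Take expectations over $I'$, and use (A1) and $\sigma(m)\ge1$. This proves the lemma. ∎

### A.2. Proof of Lemma 6

(i) *The prior.* Put $\epsilon=1/4$ in case (a) and $\epsilon=1/(4\lambda)$ in case (b). Let
$$\tau=\min\{\gamma,\,1/(\epsilon^2\eta\sqrt n)\}\le1,\qquad\delta=e^{-1}\sinh\tau\in[\tau/e,\tau/2].$$
Let $\omega=(\xi,\zeta)$ be standard Gaussian in $\mathbb R^{2K}$, and set
$$\xi'_k=(\tau/\gamma_k)\xi_k+\sqrt{1-\tau^2/\gamma_k^2}\;\zeta_k .$$
Then $\xi'$ is standard Gaussian and is a $1$-Lipschitz function of $\omega$. Define
$$f_\omega=\sin\Big(K^{-1/2}\sum_k\xi_k\varphi_k\Big),\qquad g_\omega=\sin\Big(K^{-1/2}\sum_k\xi'_k\psi_k\Big).$$
By orthonormality, $\omega\mapsto f_\omega$ and $\omega\mapsto g_\omega$ are $K^{-1/2}$-Lipschitz maps into $L^2$.

Let $\mathbb P_\omega$ be the law in $\mathcal M$ with $Y=\pm1$ and
$$\pi=\tfrac12(1+\epsilon g_\omega),\qquad r=\epsilon f_\omega-\epsilon^2\delta .$$
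Let $\mathbb P_0$ be the law with $Y=\pm1$, $\pi=1/2$ and $r=0$. The likelihood ratio of one observation is
$$\mathcal L_\omega=1+\epsilon(2A-1)g_\omega+AYh_\omega,\qquad h_\omega=r\,(1+\epsilon g_\omega).$$
Under $\mathbb P_0$, the variables $2A-1$ and $AY$ are centred, orthogonal and independent of $\mathbf X$. Therefore $\mathbb E_0[\mathcal L_\omega\mathcal L_{\omega'}]=1+\Xi$, where
$$\Xi=\epsilon^2\langle g_\omega,g_{\omega'}\rangle+\tfrac12\langle h_\omega,h_{\omega'}\rangle .$$

(ii) *The mean of $\Xi$.* Let $\omega'$ be an independent copy of $\omega$. At fixed $\mathbf X$, the arguments of the two sines are jointly Gaussian, with variances $\Gamma_1,\Gamma_2$ and covariance $\tau\Gamma_3$. Put $\Gamma=(\Gamma_1+\Gamma_2)/2$, so that $|\tau\Gamma_3|\le\Gamma$. Then $\mathbb E_\omega f_\omega=\mathbb E_\omega g_\omega=0$ and
$$\mathbb E_\omega[f_\omega g_\omega]=e^{-\Gamma}\sinh(\tau\Gamma_3).$$
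Since $e^{-\Gamma}\cosh(\max(\Gamma,1))\le2$, the mean value theorem gives
$$|e^{-\Gamma}\sinh(\tau\Gamma_3)-\delta|\le2\tau|\Gamma_3-1|+2\tau|\Gamma-1| .$$
Thus $\|\mathbb E_\omega h_\omega\|_2\le2\epsilon^2\tau\eta$, and
$$n\,\mathbb E\Xi=\tfrac n2\|\mathbb E_\omega h_\omega\|_2^2\le2n\epsilon^4\tau^2\eta^2\le2 .$$

(iii) *The second moment.* We have $|h_\omega|\le3\epsilon$, and $\omega\mapsto h_\omega$ is $2\epsilon K^{-1/2}$-Lipschitz into $L^2$. Hence $\Xi$ is $4\epsilon^2K^{-1/2}$-Lipschitz in each of $\omega,\omega'$, and so $K^{-1/2}$-Lipschitz in the pair.

A $\lambda_0$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{F}\le\exp(\mathbb EF+\lambda_0^2/2)$ [18, Theorem 5.5]. Since $1+\Xi\ge0$ and $K\ge n^2$,
$$\mathbb E_0\Big[\Big(\mathbb E_\omega\prod_{i=1}^n\mathcal L_\omega(O_i)\Big)^2\Big]=\mathbb E(1+\Xi)^n\le\mathbb Ee^{n\Xi}\le\exp\Big(2+\frac{n^2}{2K}\Big)\le e^3 .$$

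(iv) *Conclusion.* By the symmetry $\omega\mapsto-\omega$, the event $\{\langle f_\omega,1\rangle\le0\}$ has probability at least $1/2$. On it, $\mu\le-\epsilon^2\delta$. In case (b), intersect it with the two Lipschitz events. The intersection has probability at least $1/4$, and on it $\mathbb P_\omega$ belongs to the Lipschitz submodel.

Let $\bar{\mathbb P}$ be the law of the sample under the prior conditioned on this event. Its density with respect to $\mathbb P_0^n$ has second moment at most $16e^3$. For any estimate, put $E=\{\hat\mu\le-\epsilon^2\delta/2\}$. The Cauchy–Schwarz inequality gives $\bar{\mathbb P}(E)^2\le16e^3\,\mathbb P_0^n(E)$. So either $\mathbb P_0^n(E)\ge1/(64e^3)$ or $\bar{\mathbb P}(E)\le1/2$. In both cases the maximal risk is at least $c\epsilon^2\delta\ge c\epsilon^2\tau/e$, which is the claimed bound. ∎

### A.3. Proof of Lemma 7

(i) *Removing $U$.* Fix $K$ and $n$, and let $\mathcal D=(\theta,(V_i,A_i,A_iY_i)_{i\le n})$. Under the first mixture, the columns $\mathbf U^{(j)}=(U_i^{(j)})_{i\le n}$ are independent $\mathcal N(0,I_n)$ vectors, independent of $\mathcal D$.

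Under the second mixture, $\mathcal D$ is independent of $J$. Given $(\mathcal D,J)$, only column $J$ has a different law. Its density $\ell_{\mathcal D}$ with respect to $\mathcal N(0,I_n)$ does not depend on $J$. After averaging over $J$, the conditional density of all the columns is $N^{-1}\sum_{j\le N}\ell_{\mathcal D}(\mathbf U^{(j)})$. This tends to one in $L^1$ as $N\to\infty$, by the law of large numbers and dominated convergence in $\mathcal D$. It therefore suffices to compare the two laws of $(V_i,A_i,A_iY_i)_{i\le n}$.

(ii) *The likelihood ratio.* The variables $\mathbf V=(V_i)$, $\mathbf Z=(Z_i)$ and $\mathbf A=(A_i)$ have the same joint law under both mixtures. Given them, the $Y_i$ are independent signs. Their means are zero under the first mixture, and $y(Z_i)$ under the second, where
$$y(z)=\tfrac12e^{-1/2}\sin(\varrho z)-\delta .$$
For large $K$ we have $|y(z)|\le\varrho(1+|z|)$. The value of $\delta$ was chosen so that
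$$\mathbb E\big[(\tfrac12+\tfrac14\sin Z_0)\,y(Z_0)\big]=0\quad\text{for }Z_0\sim\mathcal N(0,1). \tag{A2}$$

The likelihood ratio $\bar{\mathcal L}$ is the average of $\prod_i\{1+A_iY_iy(Z_i)\}$ over the conditional law of $\mathbf Z$ given $(\mathbf V,\mathbf A)$. Let $\bar{\mathcal L}_G$ be the same average with the factor $\mathbf 1_G$ inserted, where $G=\{|\mathbf Z|^2\le2n\}$. Since $|\theta|\to1$ in probability, $\mathbb P(G)\to1$. Writing $\mathbb E_0$ for expectation under the first mixture, we get
$$\mathbb E_0\bar{\mathcal L}_G\to1,\qquad\mathbb E_0|\bar{\mathcal L}-\bar{\mathcal L}_G|\to0 .$$

Let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$ given $(\mathbf V,\mathbf A)$, and let $G'$ be the corresponding event. Averaging over the signs gives
$$\mathbb E_0\bar{\mathcal L}_G^2\le\mathbb E\big[\mathbf 1_{G\cap G'}e^{\Xi}\big],\qquad\Xi=\sum_iA_i\,y(Z_i)\,y(Z_i').$$
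On $G\cap G'$ we have $|\Xi|\le6t^2$. If $\Xi\to0$ in probability, then $\bar{\mathcal L}_G\to1$ in $L^2$, hence $\bar{\mathcal L}\to1$ in $L^1$, and the lemma follows.

(iii) *Convergence of $\Xi$.* Given $\mathbf V$, the vector $\mathbf Z$ has law $\mathcal N(0,\Sigma)$, where $\Sigma_{il}=K^{-1}\sum_{j\le K}V_i^{(j)}V_l^{(j)}$. Let $P_\Sigma$ be the resulting conditional law of $(\mathbf Z,\mathbf A,\mathbf Z')$. Let $P_I$ be the law obtained by the same construction with $I_n$ in place of $\Sigma$.

Under $P_I$, the triples $(Z_i,A_i,Z_i')$ are independent and identically distributed. By (A2), the summands of $\Xi$ are centred. They are bounded in absolute value by $t^2n^{-1}(2+Z_i^2+Z_i'^2)$. For each fixed $\varepsilon>0$, Bernstein's inequality therefore gives $P_I(|\Xi|>\varepsilon)\le e^{-cn}$ for large $n$, with $c$ depending only on $\varepsilon$ and $t$.

The conditional law of $\mathbf A$ given $\mathbf Z$ is the same under $P_\Sigma$ and $P_I$. The chain rule for the Kullback–Leibler divergence then yields
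$$\mathrm{KL}(P_\Sigma\|P_I)\le2\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\|\mathcal N(0,I_n)\big)=\operatorname{tr}\Sigma-n-\log\det\Sigma .$$
We have $\mathbb E\operatorname{tr}\Sigma=n$. Moreover, $\det(K\Sigma)$ is distributed as a product of independent chi-square variables with $K,\dots,K-n+1$ degrees of freedom, and Jensen's inequality gives $\mathbb E\log\chi_k^2\ge\log(k-2)$. Hence
$$\mathbb E\,\mathrm{KL}(P_\Sigma\|P_I)\le n\log\frac K{K-n-1}=o(n).$$
Finally, any event $E$ satisfies $P_\Sigma(E)\le\{\mathrm{KL}(P_\Sigma\|P_I)+\log2\}/\log\{1/P_I(E)\}$. Taking $E=\{|\Xi|>\varepsilon\}$ and averaging over $\mathbf V$ shows that $\mathbb P(|\Xi|>\varepsilon)\to0$. ∎
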